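# Exact Linear Latent Models of Controlled Burgers and Navier–Stokes Flows Are Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A common surrogate for a controlled PDE encodes the state and the control separately and advances the two codes by a linear map. We ask which features of the state such a model can propagate exactly. For the forced viscous Burgers equation there are none: a continuous function of the next state that splits into a function of the current state plus a function of the force is constant. This holds for every viscosity, time step and latent dimension, and on arbitrarily small open sets of data. We prove corresponding results for finite-dimensional bilinear models of Burgers' equation and for linear latent models of the Navier–Stokes equations. We also determine the best approximate model of Burgers' equation. With Lipschitz encoder and decoder, time step $h$, and a transition operator of norm at most $1+\kappa$, the least possible error is of order $h^3+h^2/(h+\kappa)$.

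## Introduction

Optimal control of a system governed by a partial differential equation (PDE) requires many evaluations of its dynamics. A learned surrogate reduces this cost, especially if it evolves linearly in suitable latent coordinates.

Hwang et al. (2022) use such a surrogate to control Burgers' equation. Let $\mathcal F(u,m)$ be the state reached from $u$ when the force $m$ is held for one time step. Their model has one autoencoder for states and another for forces. A single convolutional layer, presented as a linear transition, combines the two codes. One term of the training loss compares the result with the code of the true next state. Absorbing constants into the force encoder $G$, this term asks that

$$E(\mathcal F(u,m))=A\,E(u)+G(m), \tag{1}$$

where $E$ is the state encoder and $A$ is linear.

There are reasons to expect that (1) has useful solutions. The Cole–Hopf transform linearizes the unforced equation, the force enters the PDE additively, and $G$ may be any nonlinear map. A reduced model also need not keep the whole state, since a few features relevant to the objective would suffice. We therefore ask: *which features of the state satisfy (1), and how small can the error in (1) be if the state must remain decodable?* We obtain four results.

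**Collapse of additive models.** Every continuous solution $E$ of (1) is constant. This remains true if $AE(u)$ is replaced by an arbitrary function of $u$.

**Collapse of bilinear models.** Letting $A$ depend on the force does not help if the latent space is finite-dimensional and $E$ is locally Lipschitz.

**A sharp trade-off between accuracy and stability.** The optimal one-step error has order $h$ for a nonexpansive $A$, order $h^2$ for $\|A\|\le2$, and order $h^3$ with no bound on $A$. The last order is attained by the trapezoidal rule, and no latent dimension improves it.

**Extension to incompressible flow.** The collapse of (1) also holds for the Navier–Stokes equations in two and three dimensions, near every nonresonant steady flow.

## Related work

**Linear latent dynamics.** Lusch, Kutz, and Brunton (2018) learn linearizing coordinates with autoencoders. Linear lifted predictors are used for control by Korda and Mezić (2018), and for flow control by Morton et al. (2018). For the unforced Burgers equation, Page and Kerswell (2018) derive Koopman eigenfunctions from the Cole–Hopf transform.

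**Obstructions for controlled systems.** Bakker, Rosenthal, and Nowak (2019) derive differential consistency conditions for Koopman representations, including ones with separately lifted inputs. Shang et al. (2026) study when a discrete-time system has an exact finite-dimensional linear embedding. Heeg and Worthmann (2026) prove that a continuous-time system with an exact linear time-invariant representation is affine, provided the observables include the coordinates and a controllability condition holds. Bartzioka and Khosravi (2026) give an obstruction for a Duffing oscillator whose input enters the lift unencoded. Katayama and Susuki (2026) show that a finite-dimensional bilinear embedding requires a finite-dimensional Lie algebra.

These are the closest results we know, and they concern finite-dimensional systems. We treat PDEs, allow any encoding of the input, and exclude every nonconstant feature, whether or not the state can be recovered from the code. Theorem 2 covers the input-state separable form of Haseli and Cortés (2023). We know of no earlier matching bounds like those of Theorem 3.

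**Sources of the methods.** Whether a function of two variables can be made additive is a classical question of web geometry (Blaschke and Bol 1938). The antisymmetric expression (11) below is essentially the torsion of Chern (1936). Generating new directions from a quadratic nonlinearity is familiar from Agrachev and Sarychev (2005). Theorem 3 resembles the order barrier of Dahlquist (1963), although its hypotheses and proof are different.

## Methodology

After rescaling the interval, Burgers' equation with a held force reads

$$u_t=f(u)+m(x),\qquad f(u)=\nu u_{xx}-uu_x,\qquad u(t,0)=u(t,\pi)=0. \tag{2}$$

Let $X^s$ consist of the functions whose odd $2\pi$-periodic extension lies in $H^s$. Thus $X^0=L^2$, $X^1=H^1_0$ and $X^2=H^2\cap H^1_0$. For $\nu,h>0$, let $\mathcal F=\mathcal F_h:X^2\times X^0\to X^2$ be the time-$h$ map of (2). We call $(a,m)$ an *equilibrium* if $f(a)+m=0$. Every state $a\in X^2$ belongs to an equilibrium.

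### Additive transitions

**Theorem 1.** *Let $U\subset X^2$ and $M\subset X^0$ be nonempty connected open sets, and let $Z$ be a normed space. Suppose that $E:\mathcal F(U\times M)\to Z$ is continuous in the topology of $X^2$, and that*

$$E(\mathcal F(u,m))=P(u)+G(m)\qquad\text{on }U\times M \tag{3}$$

*for some maps $P$ and $G$. Then $E$ is constant.*

The continuity assumption holds for any continuous network applied to grid values of the state.

The proof starts by compensating a change of state with a change of force. Identity (3) then forces every subgradient of $G$ to annihilate a certain antisymmetric expression. We evaluate this expression on the linearized modes $j$ and $j+n$. As $j\to\infty$, the second mode is damped far more than the first, so one of the two terms disappears. In the other term the modes beat at frequency $n$, and these beats leave no nonzero subgradient. Details are in Appendices A and B.

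The obstruction is already visible on finite data.

**Corollary.** *Let $U,M$ be as above, let $a,b\in\mathcal F(U\times M)$, and let $\delta>0$. There are $\varepsilon>0$ and a finite subset of $U\times M$ with the following property. For every normed space $Z$ and every 1-Lipschitz $E:X^2\to Z$, if (3) holds within $\varepsilon$ on that subset for some $P,G$, then $\|E(a)-E(b)\|<\delta$.*

At any fixed viscosity and step, the worst consistency and reconstruction errors therefore cannot both tend to zero while the Lipschitz constants of the encoder and decoder stay bounded. Enlarging the latent space does not change this.

### Transitions of finite rank

**Theorem 2.** *Let $(a_0,m_0)$ be an equilibrium, and let the real function $E$ be Lipschitz near $a_0$ in $X^2$. Suppose that, for some finite $r$ and some real functions $P_i,G_i$,*

$$E(\mathcal F(u,m))=\sum_{i=1}^rP_i(u)G_i(m)$$

*near $(a_0,m_0)$. Then $E$ is constant near $a_0$.*

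In particular, suppose that $E:X^2\to\mathbb R^n$ is locally Lipschitz and $E(\mathcal F(u,m))=A(m)E(u)+G(m)$ everywhere. Then $E$ is constant, however $A$ depends on $m$. The proof, in Appendix B, shows that a finite-rank term is too small at high frequency to cancel the beats.

### From exact to approximate models

A latent error can be made small by shrinking the encoder, so a normalization is needed. Let $\mathcal B$ be a closed ball of fixed positive radius about zero in $X^6$. For small $h$, the energy estimate gives $\mathcal F_h(\mathcal B\times\mathcal B)\subset2\mathcal B$.

A *$\Lambda$-model* consists of a normed space $Z$, a linear operator $A$ on $Z$, an arbitrary map $G:\mathcal B\to Z$, and $\Lambda$-Lipschitz maps $E:(2\mathcal B,\|\cdot\|_{X^6})\to Z$ and $D:Z\to L^2$. Its error is the larger of

$$\sup_{u,m\in\mathcal B}\|E(\mathcal F_h(u,m))-AE(u)-G(m)\|\quad\text{and}\quad\sup_{u\in2\mathcal B}\|D(E(u))-u\|_{L^2}.$$

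Let $\varepsilon^*(h,\kappa)$ be the infimum of this error over all $\Lambda$-models with $\|A\|\le1+\kappa$.

**Theorem 3.** *Fix $\nu$, $\mathcal B$ and a sufficiently large $\Lambda$. There are $c,C,h_0>0$ such that, for all $0<h\le h_0$ and $\kappa\ge0$,*

$$c\Big(h^3+\frac{h^2}{h+\kappa}\Big)\le\varepsilon^*(h,\kappa)\le C\Big(h^3+\frac{h^2}{h+\kappa}\Big).$$

*The lower bound $ch^3$ persists if $AE(u)$ is replaced by an arbitrary $P(u)$.*

Thus a transition with $\|A\|\le1+O(h)$ has the same order of error as predicting that nothing changes. The lower bounds use only forces in the span of $\sin x$ and $\sin2x$. One compares two force sequences whose effects nearly agree from rest but differ from another state. The other follows a loop along which the force codes cancel while the state fails to return. Details are in Appendix C.

### Application to the Navier–Stokes equations

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain, and let $\Pi$ be the Leray projection. In this subsection and in Appendix D,

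$$X^0=\Pi L^2,\quad X^1=X^0\cap H^1_0,\quad X^2=X^1\cap H^2,\quad f(u)=\Pi(\nu\Delta u-u\cdot\nabla u).$$

The time-$h$ map $\mathcal F$ is defined by strong solutions near every equilibrium.

**Theorem 4.** *Let $(a_0,m_0)\in X^2\times X^0$ be an equilibrium such that $f'(a_0)$ has no eigenvalue in $(2\pi i/h)\mathbb Z$. Let $E$ be continuous near $a_0$, with values in a normed space. If (1) holds near $(a_0,m_0)$ for a linear $A$ and some $G$, then $E$ is constant near $a_0$.*

The spectral condition holds at rest and at every hyperbolic steady flow. The proof, in Appendix D, uses two time steps and replaces eigenfunctions by localized wave packets.

## Examples

The following examples show what the hypotheses do. We report no numerical experiments.

**Time-stepping schemes.** The trapezoidal rule $u^+-\frac h2f(u^+)=u+\frac h2f(u)+hm$ has the form (3). So does the splitting $u^+=\mathcal F(u,0)+hm$. Theorem 1 is therefore a property of the exact flow that consistent approximations need not share.

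**A single force.** Write $u=-2\nu\phi_x/\phi$ and $V'=m$. Then (2) becomes $\phi_t=\nu\phi_{xx}-V\phi/(2\nu)$ with Neumann conditions. For fixed $m$, the ratio of any eigencoefficient of $\phi$ to the principal one is a continuous feature that evolves linearly. The collapse comes from letting the force vary.

**A discontinuous encoder.** Let $\varphi$ be a nonzero linear functional on $X^0$ that vanishes on the dense subspace $X^1$. Set $E(a)=\cos\varphi(\nu a_{xx})$. By Lemma 1 below, $E(\mathcal F(u,m))=\cos\varphi(m)$. Hence boundedness cannot replace continuity in Theorem 1.

**Prediction without consistency.** Take $E(u)=(u,0,0)$, $G(m)=(0,m,h)$, $A=I$ and $D(u,m,t)=\mathcal F_t(u,m)$. Reconstruction and decoded one-step prediction are both exact. Our results concern the latent identity (1), so they do not conflict with the small prediction errors reported by Hwang et al. (2022).

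## Conclusion

For Burgers' equation, exact latent consistency with an additively encoded force leaves no information in a continuous encoder. Approximate consistency with a decodable state is possible, and its optimal order is set by the time step and the norm of the transition.

The theorems concern the PDE and not a fixed spatial grid, and we have not computed the constants for a particular experiment. We do not know whether Theorem 2 holds on open sets that contain no equilibrium, or whether Theorem 4 holds with an arbitrary $P$.

## Appendix A. The one-step map of Burgers' equation

Subscripts $u,m$ on $\mathcal F$ denote derivatives. Call $(u,m)$ *regular* if $\mathcal F_m:X^0\to X^2$ is invertible there. At regular points put $T=\mathcal F_m^{-1}\mathcal F_u$. Write $B(v,w)=f''[v,w]=-(vw)_x$.

**Lemma 1.** *The map $\mathcal F:X^1\times X^0\to X^2$ is real analytic, and $\nu\partial_x^2\mathcal F(u,m)+m$ is real analytic with values in $X^1$. If a line segment contains a regular point, then all but finitely many of its points are regular, and $\mathcal F_m^{-1}$ is meromorphic in the segment parameter.*

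*Proof.* Solutions are global by the usual energy estimates. The map $(u,m)\mapsto m-uu_x$ is a continuous polynomial from $X^1\times X^0$ to $X^0$. Hence the solution is analytic in time, initial state and force for $t>0$, with values in $X^1$ (Henry 1981, §3.4). The same is then true of $u_t$.

The identity $\nu u_{xx}+m=u_t+uu_x$ gives analyticity into $X^2$. Its right side is then analytic into $X^1$. It follows that $\nu\partial_x^2\mathcal F_m$ is $-I$ plus a compact operator on $X^0$. The analytic Fredholm theorem gives the last assertion. ∎

Every $m\in X^0$ belongs to an equilibrium. Indeed, take $a=-2\nu\phi'/\phi$, where $\phi>0$ is the principal Neumann eigenfunction of $\nu\partial_x^2-V/(2\nu)$ and $V'=m$.

At an equilibrium, $L=f'(a)$ and its adjoint generate analytic semigroups on $X^0$, and both have domain $X^2$. The variational equations give

$$\mathcal F_u=e^{hL},\qquad\mathcal F_m=\int_0^he^{tL}dt,\qquad \mathcal F_{uu}[v,w]=\int_0^he^{(h-s)L}B(e^{sL}v,e^{sL}w)\,ds, \tag{4}$$

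$$\mathcal F_{um}[v,g]=\int_0^he^{(h-s)L}B\Big(e^{sL}v,\int_0^se^{tL}g\,dt\Big)ds. \tag{5}$$

Integration by parts in $s$ shows that, for $s_1-s_0\le h$,

$$\Big\|\int_{s_0}^{s_1}e^{(s_1-s)L}b(s)\,ds\Big\|_{X^2}\le C\|b\|_{C^1([s_0,s_1];X^0)}. \tag{6}$$

Put $\theta(x)=\exp\big(\frac1{2\nu}\int_0^xa\big)$. Then

$$\theta^{-1}L\theta=\nu\partial_x^2-\frac{a_x}2-\frac{a^2}{4\nu}$$

is a self-adjoint Dirichlet operator with bounded potential. By Sturm–Liouville theory (Pöschel and Trubowitz 1987, Ch. 2), $L$ has eigenfunctions spanning a dense subspace of $X^2$, with

$$Le_j=-\lambda_je_j,\qquad\lambda_j=\nu j^2+O(1),\qquad e_j=\theta\sin jx+O(1/j)\ \text{ uniformly}. \tag{7}$$

No eigenvalue is zero: if $Lv=0$, then $(\theta^{-2}v)_x$ is a multiple of $\theta^{-2}$, and the boundary conditions give $v=0$. Hence every equilibrium is regular, and

$$Te_j=c_je_j,\qquad c_j=\frac{\lambda_j}{e^{h\lambda_j}-1}.$$

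Also, nearby equilibria form the graph of a local diffeomorphism $m\mapsto a(m)$ from $X^0$ to $X^2$.

**Lemma 2.** *Fix an equilibrium and $\zeta\in(X^2)^*$. Let $\rho$ be a bilinear form with $\rho(e_k,e_j)=o(j^{-4})$ as $j\to\infty$ with $k-j$ fixed. Put*

$$\beta(v,g)=\zeta\mathcal F_{um}[v,g]-\rho(v,g).$$

*If $\beta(v,Tw)=\beta(w,Tv)$ for all $v,w\in X^2$, then $\zeta=0$.*

*Proof.* For $s<h$ define $\eta(s)\in X^0$ by $\zeta(e^{(h-s)L}g)=\int\eta(s)g\,dx$. Since $\eta(s)=e^{(3h/4-s)L^*}\eta(3h/4)$ for $s\le h/2$, we have $\eta\in C([0,h/2];X^2)$.

Fix $n\ge1$ and let $j\to\infty$ with $|k-j|=n$. In (5) with $v=e_k$ and $g=e_j$, the part $s\ge h/2$ is exponentially small in $j$, by (6). Therefore

$$\lambda_j^2\,\zeta\mathcal F_{um}[e_k,e_j]=\int_0^{h/2}\lambda_je^{-\lambda_ks}(1-e^{-\lambda_js})\int_0^\pi\eta_x(s)\,e_je_k\,dx\,ds+o(1).$$

The weight in $s$ is nonnegative, concentrates at zero, and has mass tending to $1/2$. By (7), the products $e_je_k$ are uniformly bounded and converge weakly to $\frac12\theta^2\cos nx$. Thus

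$$\lambda_j^2\,\beta(e_k,e_j)\longrightarrow I_n:=\frac14\int_0^\pi\eta_x(0)\,\theta^2\cos nx\,dx. \tag{8}$$

The symmetry assumption gives

$$\beta(e_{j+n},e_j)=\frac{c_{j+n}}{c_j}\,\beta(e_j,e_{j+n}).$$

Here $c_{j+n}/c_j\to0$, because $\lambda_{j+n}-\lambda_j\to\infty$ and $\lambda_{j+n}/\lambda_j\to1$. Multiplying by $\lambda_j^2$ and applying (8) on both sides yields $I_n=0$.

This holds for every $n\ge1$, so $\eta_x(0)$ is a multiple of $\theta^{-2}$. Since $\eta(0)$ vanishes at both endpoints, it is zero. Then $\zeta(e_j)=0$ for all $j$, and so $\zeta=0$. ∎

**Lemma 3.** *Let $(a,m)$ be an equilibrium with eigenfunctions $e_k$. For every $m'\in X^0$, we have $\|\mathcal F_u(a,m')e_k\|_{X^2}=O(k^{-4})$.*

*Proof.* Write the solution starting from $a$ with force $m'$ as $a+d(t)$. In $L^2$ norms,

$$\tfrac12\tfrac d{dt}\|d\|^2\le\tfrac12\|a_x\|_\infty\|d\|^2+\|m'-m\|\,\|d\|,$$

so $\|d(t)\|\le Ct$ on $[0,h]$. Let $S(t,s)$ be the evolution operator of $v_t=Lv-(dv)_x$. Since $a+d$ is bounded in $X^1$, heat semigroup estimates and the singular Gronwall inequality give

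$$\|S(t,s)\partial_xg\|_{X^0}+\|S(t,s)g\|_{X^1}\le C(t-s)^{-1/2}\|g\|_{X^0}.$$

Duhamel's formula reads

$$S(t,0)e_k=e^{-\lambda_kt}e_k-\int_0^te^{-\lambda_ks}S(t,s)\,\partial_x(d(s)e_k)\,ds.$$

At $t=h/2$ the integral has $L^2$ norm at most

$$C\int_0^{h/2}(h/2-s)^{-1/2}\,s\,e^{-\lambda_ks}\,ds=O(\lambda_k^{-2}).$$

Finally, $S(3h/4,h/2)$ maps $X^0$ boundedly to $X^1$, and $S(h,3h/4)$ maps $X^1$ boundedly to $X^2$ by Lemma 1. ∎

## Appendix B. Additive and finite-rank transitions

A functional $\gamma$ is a *proximal subgradient* of a real function $G$ at $m$ if, for some $C$ and all $m'$ near $m$,

$$G(m')\ge G(m)+\gamma(m'-m)-C\|m'-m\|^2.$$

A continuous function on an open ball of a Hilbert space with no nonzero proximal subgradient is constant (Clarke et al. 1998, Ch. 1).

The next lemma uses only the smoothness of $\mathcal F$, so it also applies in Appendix D.

**Lemma 4.** *Suppose that (3) holds, with $P,G$ real and continuous, on a product $U_0\times M_0$ of open balls consisting of regular points. Let $\gamma$ be a proximal subgradient of $G$ at $m\in M_0$. Then $P$ is smooth on $U_0$, and*

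$$P'(u)=\gamma T,\qquad P''(u)[v,w]=\gamma\mathcal F_m^{-1}\big(\mathcal F_{uu}[v,w]-\mathcal F_{um}[v,Tw]\big), \tag{9}$$

*where the operators are evaluated at $(u,m)$.*

*Proof.* Fix $u\in U_0$. The implicit function theorem gives a smooth map $\Theta$ near $u$ with

$$\mathcal F(u',\Theta(u'))=\mathcal F(u,m),\qquad\Theta(u)=m,\qquad\Theta'(u)=-T. \tag{10}$$

By (3) and the subgradient inequality,

$$P(u')-P(u)=G(m)-G(\Theta(u'))\le\gamma T(u,m)(u'-u)+o(\|u'-u\|).$$

Along any segment $u(\cdot)$ in $U_0$, the continuous function $P(u(t))-\int_0^t\gamma T(u(s),m)\dot u(s)\,ds$ thus has nonpositive upper right derivative everywhere. It is nonincreasing, and reversing the segment shows that it is constant. This proves the first formula. Differentiating gives the second. ∎

**Proof of Theorem 1.** Composing with continuous linear functionals, we may assume $Z=\mathbb R$. By (3), $P$ and $G$ are continuous.

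Fix $m_0\in M$. Apply Lemma 1 to segments ending at an equilibrium of $m_0$. It follows that $(u,m_0)$ is regular for a dense set of $u$. Choose balls $U_0\subset U$ and $M_0\subset M$, with $m_0\in M_0$, whose product consists of regular points.

Let $\gamma$ be a proximal subgradient of $G$ at $m\in M_0$. The symmetry of $P''$ in (9) gives

$$\gamma\mathcal F_m^{-1}\big(\mathcal F_{um}[v,Tw]-\mathcal F_{um}[w,Tv]\big)=0 \tag{11}$$

at $(u,m)$, for all $u\in U_0$ and $v,w\in X^2$.

Now move $u$ along the segment from the center of $U_0$ to a state $a$ with $f(a)+m=0$. This segment may leave $U$, but (11) involves only $\gamma$ and $\mathcal F$. By Lemma 1 its left side is meromorphic along the segment. It vanishes near the starting point, so it vanishes at the regular point $(a,m)$. Lemma 2, with $\zeta=\gamma\mathcal F_m(a,m)^{-1}$ and $\rho=0$, gives $\gamma=0$.

Hence $G$ is locally constant, and so constant on $M$. By Lemma 4 with $\gamma=0$, $P$ is constant near every $u$ for which $(u,m_0)$ is regular. In any ball contained in $U$, join one such point to an arbitrary point. The segment has finitely many nonregular points, so by continuity $P$ is constant on it. Thus $P$ is constant on $U$, and $E$ is constant. ∎

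**Proof of the Corollary.** The real 1-Lipschitz functions $g$ on $X^2$ with $g(a)=0$ and $|g(b)|\ge\delta$ form a compact set for pointwise convergence. For $u,u'\in U$, $m,m'\in M$ and $\varepsilon>0$, consider the closed condition

$$|g(\mathcal F(u,m))-g(\mathcal F(u',m))-g(\mathcal F(u,m'))+g(\mathcal F(u',m'))|\le4\varepsilon.$$

A function satisfying all these conditions satisfies (3), which Theorem 1 forbids. So finitely many of them are already incompatible. Take the pairs that occur in them and the smallest $\varepsilon$. If $\|E(a)-E(b)\|\ge\delta$, composing $E-E(a)$ with a norming functional gives a contradiction. ∎

For Theorem 2 we use the following fact (Benyamini and Lindenstrauss 2000, Ch. 6). A Lipschitz map from a ball of a separable Hilbert space to $\mathbb R^r$ is Gâteaux differentiable outside a set that is null for every nondegenerate Gaussian measure. At such points the Lipschitz bound gives the chain rule along differentiable curves. If the derivative vanishes outside such a null set, the map is constant. Indeed, by Fubini's theorem it is constant on a dense family of chords in any given direction.

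**Proof of Theorem 2.** Choose balls $U_0\ni a_0$ and $M_0\ni m_0$ whose product consists of regular points. We may assume that $a(M_0)\subset U_0$ and that $E\circ\mathcal F$ and $a(\cdot)$ are Lipschitz there. Write $E\circ\mathcal F=P\cdot G$ with $r$ minimal on this product. The case $r=0$ is trivial. Otherwise the values of $P$ span $\mathbb R^r$, as do those of $G$, and it follows that both maps are Lipschitz.

Let $G$ be differentiable at $m$. By (10),

$$(P(u')-P(u))\cdot G(m)=-P(u')\cdot\big(G(\Theta(u'))-G(m)\big).$$

Taking $u'=u+tv$ and letting $t\to0$, we obtain

$$\partial_v\big(P(u)\cdot G(m)\big)=P(u)\cdot G'(m)T(u,m)v\qquad(u\in U_0). \tag{12}$$

Differentiability points are dense, so we can choose $r$ of them, $m_1,\dots,m_r$, for which the $G(m_i)$ form a basis. Then (12) expresses $P'$ linearly in $P$ with smooth coefficients. Hence $P$ is smooth.

Fix any differentiability point $m$ and put $a=a(m)$. Lemma 3 and (12) at the points $m_i$ give $P'(a)e_k=O(k^{-4})$. Also $G'(m)e_j\to0$, because $e_j\rightharpoonup0$ in $L^2$. So

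$$\rho(v,g)=P'(a)v\cdot G'(m)g$$

satisfies the hypothesis of Lemma 2. Put $\zeta=P(a)\cdot G'(m)\mathcal F_m^{-1}$. Differentiating (12) at $u=a$ gives

$$P''(a)[v,w]\cdot G(m)=\zeta\mathcal F_{uu}[v,w]-\beta(v,Tw).$$

Thus $\beta(v,Tw)$ is symmetric, and Lemma 2 yields $P(a)\cdot G'(m)=0$. By (12), also $P'(a)v\cdot G(m)=0$ for all $v$.

The Lipschitz function $E(a(m))=P(a(m))\cdot G(m)$ therefore has zero derivative wherever $G$ is differentiable. It is constant, and $a(M_0)$ is a neighborhood of $a_0$. ∎

## Appendix C. From exact to approximate models

We prove Theorem 3. Constants depend only on $\nu$, $\mathcal B$ and $\Lambda$.

### Upper bound

For data in $\mathcal B$ and small $h$, the solution stays in $2\mathcal B$. By the equation, $u_t$, $u_{tt}$ and $u_{ttt}$ are bounded in $L^2$. If $\kappa<h$, take $Z=L^2$, $E=D=A=I$ and $G=0$. The error is $O(h)$.

If $h\le\kappa\le1/h$, take $Z=L^2\times L^2$ and

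$$E(u)=\Big(u-\frac h2f(u),\ \frac h\kappa f(u)\Big),\qquad A(z_1,z_2)=(z_1+\kappa z_2,\ z_2),\qquad G(m)=(hm,0).$$

Then $\|A\|\le1+\kappa$, and $E$ is Lipschitz uniformly in $h$ and $\kappa$. The first component of the defect in (1) is the error of the trapezoidal rule, which is $O(h^3)$. The second is $\frac h\kappa(u_t(h)-u_t(0))=O(h^2/\kappa)$.

For $u,w\in2\mathcal B$ and $d=u-w$,

$$\langle f(u)-f(w),d\rangle=-\nu\|d_x\|^2-\frac14\int(u+w)_x\,d^2\le C\|d\|^2.$$

So for small $h$ the first component of $E$ has an inverse on its range that is 2-Lipschitz in $L^2$. Kirszbraun's theorem extends it to a decoder with no reconstruction error. If $\kappa>1/h$, use the model for $\kappa=1/h$.

### Lower bound in terms of the transition

Consider a model with error $\varepsilon$. For $a,b\in2\mathcal B$,

$$\|a-b\|_{L^2}\le2\varepsilon+\Lambda\|E(a)-E(b)\|. \tag{13}$$

All initial states and forces below lie in a fixed set that is bounded in every $X^s$. The Taylor remainders are therefore uniform in every $X^s$. Put $v=\alpha\sin x$ and $w=\alpha\sin2x$. We fix $\alpha>0$ so small that all states and forces used lie in $\mathcal B$ when $h$ and $\tau$ are small.

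Let $\tau=kh$ with $k\ge1$ an integer. Starting from $u$, let $a_1(u)$ be the result of applying $v$ for time $\tau$ and then $-v$ for time $\tau$. Let $a_2(u)$ be the result of applying $\frac\tau2f'(0)v$ for time $2\tau$. Taylor expansion gives

$$a_1(u)=u+2\tau f(u)+2\tau^2f'(u)f(u)+\tau^2f'(u)v+O(\tau^3).$$

The expansion of $a_2(u)$ is the same with $f'(0)v$ in place of $f'(u)v$. Hence

$$a_1(u)-a_2(u)=\tau^2B(u,v)+O(\tau^3). \tag{14}$$

Put $\Sigma=\sum_{i=0}^{2k-1}\|A^i\|\ge1$. Iterating the approximate identity (1) shows that $E(a_1(u))-E(a_2(u))$ lies within $2\Sigma\varepsilon$ of a vector independent of $u$. Comparing $u=v$ with $u=0$, and using (14) at $u=0$, gives

$$\|E(a_1(v))-E(a_2(v))\|\le4\Sigma\varepsilon+C\tau^3.$$

Since $B(v,v)\ne0$, (13) and (14) provide $\tau_0>0$ such that

$$\Sigma\varepsilon\ge c(kh)^2\qquad\text{whenever }kh\le\tau_0.$$

Assume $h\le\tau_0$. If $\kappa\ge1$, take $k=1$, so that $\Sigma\le3\kappa$. If $\kappa<1$, take $k=\lfloor\min(1/\kappa,\tau_0/h)\rfloor$, so that $\Sigma\le2e^2k$. In both cases $\varepsilon\ge ch^2/(h+\kappa)$.

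### Lower bound for every additive model

For $u^+=\mathcal F_h(u,m)$, the trapezoidal rule with its leading error term reads

$$u^+-\tfrac h2f(u^+)=u+\tfrac h2f(u)+hm-\tfrac{h^3}{12}u_{ttt}(0)+O(h^4),$$

where $u_{ttt}(0)=f'(u)^2(f(u)+m)+B(f(u)+m,f(u)+m)$. Write $-\frac1{12}u_{ttt}(0)=Q(u,m)+\omega(u)m$, with $Q$ even in $m$ and

$$\omega(u)m=-\tfrac1{12}\big(f'(u)^2m+2B(f(u),m)\big).$$

Let $\sigma_\pm$ be the formal inverses of $\mathrm{id}\pm\frac h2f$ as power series in $h$, truncated after $h^3$. Their coefficients are differential polynomials, and they are two-sided inverses up to $O(h^4)$. Given $p$ and $m$, set $u=\sigma_+(p-h^3Q(p,m))$. Then $u=p+O(h)$, and so

$$\mathcal F_h(u,\pm m)=\sigma_-\big(p\pm(hm+h^3\omega(p)m)\big)+O(h^4).$$

Subtract the two approximate identities (3) for this $u$. The term $P(u)$ cancels. With $K=E\circ\sigma_-$, we get

$$K\big(p+hm+h^3\omega(p)m\big)-K\big(p-hm-h^3\omega(p)m\big)=G(m)-G(-m)+O(\varepsilon+h^4). \tag{15}$$

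Choose an integer $n$ with $\ell=2nh\in[\frac12,1]$. Let $q:[0,4\ell]\to\operatorname{span}(v,w)$ traverse the parallelogram centered at zero with successive velocities $v,w,-v,-w$, each for time $\ell$. Define

$$p(t)=q(t)+h^2\int_0^t\omega(q)\dot q\,ds.$$

At the $4n$ times $t=h,3h,\dots,4\ell-h$,

$$p(t\pm h)=p(t)\pm\big(h\dot q(t)+h^3\omega(p(t))\dot q(t)\big)+O(h^4).$$

Sum (15) over these times with $m=\dot q(t)$. The left side telescopes, and the terms involving $G$ cancel between opposite sides. Thus

$$\|K(p(4\ell))-K(p(0))\|\le C(\varepsilon/h+h^3). \tag{16}$$

On the other hand,

$$\sigma_-(p(4\ell))-\sigma_-(p(0))=h^2\oint_q\omega+O(h^3).$$

The derivative of $u\mapsto f'(u)f(u)$ is $f'(u)^2+B(f(u),\cdot)$. So $\omega$ differs from $-\frac1{12}B(f(u),\cdot)$ by an exact form, and

$$d\omega(v,w)=-\tfrac1{12}\big(B(f'(u)v,w)-B(f'(u)w,v)\big).$$

This is affine in $u$, so its mean over the parallelogram is its value at zero. Since $f'(0)v=-\nu v$ and $f'(0)w=-4\nu w$, Stokes' theorem gives

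$$\oint_q\omega=-\tfrac14\nu\ell^2B(v,w)\ne0.$$

Now (13) and (16) yield $ch^2\le C(\varepsilon/h+h^3)$. Hence $\varepsilon\ge c'h^3$ for small $h$. Together with the previous bound, this proves Theorem 3. ∎

## Appendix D. The Navier–Stokes equations

We prove Theorem 4. Here $B(v,w)=-\Pi(v\cdot\nabla w+w\cdot\nabla v)$. This form is bounded into $X^0$ on the domain of the $7/8$ power of the Stokes operator. Henry's theorem and the equation show, as in Lemma 1, that $\mathcal F$ is smooth into $X^2$ near $(a_0,m_0)$. Formulas (4)–(6) remain valid at equilibria.

At $a_0$, the operator $L$ has compact resolvent and $e^{hL}$ is compact. The spectral hypothesis therefore makes both $L$ and $\mathcal F_m=L^{-1}(e^{hL}-I)$ invertible. Choose balls $U_0\ni a_0$ and $M_0\ni m_0$ such that (1) holds and all points are regular on their product, and such that every $m\in M_0$ has an equilibrium state $a\in U_0$.

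### A two-step identity

Let $\varphi$ be a continuous linear functional on the latent space, and put $P=\varphi AE$. By (1), $P$ and $\varphi G$ are continuous. Let $\gamma$ be a proximal subgradient of $\varphi G$ at $m\in M_0$. Work at the equilibrium $(a,m)$ and put $\zeta=\gamma\mathcal F_m^{-1}$.

By Lemma 4, $P$ is smooth. Because $A$ is linear, $P(\mathcal F(u,m'))=\varphi A^2E(u)+\varphi AG(m')$. Its mixed derivative must vanish:

$$P''(a)[\mathcal F_uv,\mathcal F_mv]+P'(a)\mathcal F_{um}[v,v]=0.$$

Insert (9), (4) and (5), and use $T\mathcal F_m=e^{hL}$. For every $v\in X^2$ this gives

$$\zeta\int_0^{2h}e^{(2h-s)L}B(e^{sL}v,y(s))\,ds=0,\qquad y(s)=\int_{\max(0,s-h)}^{\min(s,h)}e^{tL}v\,dt. \tag{17}$$

### Wave packets

Take orthogonal unit vectors $b,\xi$ and $\chi\in C_c^\infty(\Omega)$. The field

$$v_k=k^{-1}\big(b\,(\xi\cdot\nabla)-\xi\,(b\cdot\nabla)\big)\big(\chi\sin(k\xi\cdot x)\big)=\chi\,b\cos(k\xi\cdot x)+O(1/k)$$

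is divergence free and compactly supported. It satisfies $\|(L+\nu k^2)v_k\|_{L^2}\le Ck$. By Duhamel's formula,

$$\|e^{tL}v_k-e^{-\nu k^2t}v_k\|_{L^2}\le C/k\qquad(0\le t\le2h). \tag{18}$$

The adjoint is $L^*\eta=\Pi\big(\nu\Delta\eta+(\nabla\eta+\nabla\eta^{\mathsf T})a\big)$. Since $a\in H^2$ and $d\le3$, Stokes regularity gives

$$\|\eta\|_{H^3}\le C(\|L^*\eta\|_{H^1}+\|\eta\|_{H^2}).$$

Analyticity of the semigroup then yields $\|e^{tL^*}\|_{X^0\to H^3}\le Ct^{-3/2}$ for $t\le2h$. Three integrations by parts give $|\langle v_k,\eta\rangle|\le Ck^{-3}\|\eta\|_{H^3}$. By duality,

$$\|e^{tL}v_k\|_{L^2}\le C(1+k^2t)^{-3/2}. \tag{19}$$

Set $v=v_k$ in (17). By (19), $\|y(s)\|_{L^2}\le Ck^{-2}$. On $[3h/2,2h]$, (19) and smoothing show that $e^{sL}v_k$, $y(s)$ and their $s$-derivatives are $O(k^{-3})$ in $X^2$. By (6), this interval contributes $O(k^{-6})$.

For $s\le3h/2$, let $\eta(s)\in X^0$ represent $\zeta e^{(2h-s)L}$. It is continuous in $s$ with values in $H^3\cap H^1_0\subset C^1(\overline\Omega)$. The integrand of (17), after applying $\zeta$, is

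$$\int_\Omega e^{sL}v_k\cdot\big(\nabla\eta(s)+\nabla\eta(s)^{\mathsf T}\big)\,y(s)\,dx.$$

Multiply (17) by $k^4$ and substitute $s=\sigma/k^2$. By (19), the new integrand is bounded by $C(1+\sigma)^{-3/2}$. For fixed $\sigma$, (18) gives, in $L^2$,

$$e^{sL}v_k=e^{-\nu\sigma}v_k+o(1),\qquad k^2y(s)=\nu^{-1}(1-e^{-\nu\sigma})v_k+o(1).$$

Dominated convergence yields

$$0=\frac1{4\nu^2}\int_\Omega\chi^2\;b\cdot\big(\nabla\eta(0)+\nabla\eta(0)^{\mathsf T}\big)b\,dx.$$

Since $\chi$ and $b$ are arbitrary, the symmetric gradient of $\eta(0)\in H^1_0$ vanishes. Korn's inequality gives $\eta(0)=0$.

Thus $\zeta e^{tL}=0$ for $t\ge2h$, and by analyticity for all $t>0$. Letting $t\to0$ on $X^2$ gives $\zeta=0$, and hence $\gamma=0$. So $\varphi G$ is constant on $M_0$ for every $\varphi$. By (1), $E$ is constant on $\mathcal F(\{a_0\}\times M_0)$, which is a neighborhood of $a_0$. ∎
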